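# DERGMs at every degeneracy: support size, stability and non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degeneracy-restricted exponential random graph models (DERGMs) confine an exponential family to the $k$-degenerate graphs on $n$ nodes. The known guarantees for these models concern fixed or very slowly growing $k$. They give only the order of the logarithm of the support size, and they assume a bound on the number of modes.

We determine the support size up to a factor $\exp(O(n^{4/5}\log^2 n))$, uniformly for $1\le k\le n-1$. The formula involves the first zero of the deformed exponential function. We then remove the assumption on modes for the edge-triangle model. For fixed $k\ge2$, this model is non-degenerate at every nonzero parameter. For a positive triangle parameter, it stays non-degenerate as long as $n-k\to\infty$, and this condition is sharp. We also find the leading asymptotics of its normalizing constant, which exhibit $k-1$ phase transitions.

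## 1 Introduction

Exponential random graph models (ERGMs) describe a network through a few statistics, such as its numbers of edges and triangles. Their best-known defect is model degeneracy, in which nearly all the mass sits on a few extreme graphs (Handcock, 2003; Rinaldo et al., 2009). Schweinberger (2011) traced this behavior to statistics that are too large compared with the logarithm of the number of graphs. Karwa, Petrović and Bajić (2022), abbreviated KPB below, proposed to avoid it by restricting the support.

**Definition 1 ($k$-degenerate graphs).** An ordering of the vertices of a graph is a *construction order* if each vertex $v$ has a set $N(v)$ of at most $k$ earlier neighbors. A graph with such an ordering is *$k$-degenerate*. Let $\mathcal G_{n,k}$ be the set of these graphs on $[n]=\{1,\dots,n\}$, and let $S_k(n)=|\mathcal G_{n,k}|$.

**Definition 2 (DERGM, stability, non-degeneracy).** The DERGM with statistics $t$ is the distribution $\mathbb P_\theta(g)=e^{\theta^Tt(g)}/c_k(\theta)$ on $\mathcal G_{n,k}$. The vector $t$ is *stable* if $\max_g\|t(g)\|=o(\log S_k(n))$. The set $M_\epsilon$ of *$\epsilon$-modes* consists of the graphs whose probability exceeds $1-\epsilon$ times the largest probability. The model is *non-degenerate* at $\theta$ if $\limsup_n\mathbb P_\theta(M_\epsilon)<1$ for every $0<\epsilon<1$.

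KPB proved three theorems.

1. For fixed $k$, $\log S_k(n)=\Theta(n\log n)$.
2. The edge-triangle statistic $t=(e(g),\triangle(g))$ is stable if $k=o(\sqrt{\log n})$.
3. For fixed $k$, a stable DERGM is non-degenerate, provided that $|M_\epsilon|=O(\sqrt{S_k(n)})$.

Their lower bound on $S_k(n)$ uses *well-ordered* graphs, those for which $1,\dots,n$ is a construction order. Bauer et al. (2010) counted these. Their number is
$$D_k(n)=\prod_{m=0}^{n-1}u_m,\qquad u_m=\sum_{i=0}^k\binom mi .$$
The bounds $D_k(n)\le S_k(n)\le n!\,D_k(n)$ are immediate. Closing the gap is difficult because different graphs have very different numbers of construction orders.

The closest enumerative results concern fixed $k\ge2$. The work of Angel and Kolesnik (2018) shows that there are $n^{kn}(e^{1-k}/(k-1)!+o(1))^n$ edge-maximal $k$-degenerate graphs. Gruda and Peled (2026) extend this count to graphs grown from a large seed, using parking functions. Finer asymptotics are known for some related acyclic digraphs of fixed out-degree (Elvey Price et al., 2021). These results do not cover growing $k$. When $k$ is proportional to $n$, we find a different growth law.

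**Remark 1.** Several ingredients below are borrowed. The parking-function encoding in Section 2.1 is a variant of the one used by Gruda and Peled. The inclusion-exclusion argument for acyclic digraphs is due to Robinson (1973) and Stanley (1973). The neighborhood count in Section 4 is related to bounds on subgraph counts through independence numbers (Alon and Shikhelman, 2016). Triangle parameters of order $\log n$ appear for other sparse ERGMs in Chakraborty et al. (2024).

The paper is organized as follows. Section 2 proves the main result, a formula for $S_k(n)$ up to a subexponential factor that holds for every $k$. Section 3 finds the exact range of stability of the edge-triangle model and proves its non-degeneracy with no assumption on modes. Section 4 describes that model beyond the stable range.

## 2 Support size of DERGMs

**Order notation.** Logarithms are natural, and $n$ is assumed large in all proofs. Implied constants in this section are absolute. In later sections they may depend on any quantity declared fixed.

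For $0<q<1$, the *deformed exponential function* is
$$F_q(x)=\sum_{j\ge0}q^{\binom j2}\frac{(-x)^j}{j!}.$$
It is entire of order zero, and it has infinitely many zeros, all real and positive (Morris et al., 1972; Iserles, 1993; see the introduction of Wang and Zhang, 2018). Let $\rho(q)$ be its smallest zero. For $m>2k$, put
$$\lambda_m=\frac{k}{m-k},\qquad q_m=\frac{1+\lambda_m^2}{1+\lambda_m}=1-\frac{k(m-2k)}{m(m-k)} .$$

**Theorem 1 (Support size for every $k$).** *Uniformly for $1\le k\le n-1$,*
$$\log S_k(n)=\log D_k(n)+\sum_{m=2k+1}^{n}\log\frac{m}{\rho(q_m)}+O\Big(\min\big\{\sqrt{kn},\ nk^{-1/3}\big\}\log^2n\Big).$$
*In particular, the error is always $O(n^{4/5}\log^2n)$.*

The sum is empty when $n\le2k$. Two special cases follow from Lemma 2 and Equation (1) below. If $k=o(n)$, then
$$S_k(n)=D_k(n)\,(ek)^{n-2k}e^{o(n)}.$$
For fixed $k$, this agrees with the rate of Angel and Kolesnik. If $k/n\to x\in(0,1/2)$, then
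$$S_k(n)=D_k(n)\,n^{n-2k}\exp\Bigg(n\int_{2x}^1\log\frac{y}{\rho\big(1-\frac{x(y-2x)}{y(y-x)}\big)}\,dy+o(n)\Bigg).$$

For small $k$, we compare graphs with their acyclic orientations. For large $k$, we build the graph in blocks and approximate each block by an exactly solvable model. We then show that a small amount of extra information recovers the blocks from the graph.

### 2.1 Acyclic digraphs and the deformed exponential

A *parking function* of length $n$ is a map $p:[n]\to\{0,\dots,n-1\}$ whose $i$th smallest value is at most $i-1$ for each $i$. There are $(n+1)^{n-1}$ of them (Konheim and Weiss, 1966).

Consider an acyclic digraph on $[n]$ with out-neighborhoods $N(v)$. List the vertices with $N(v)=\emptyset$ in increasing order, and give them $p(v)=0$. Now scan the list. When its $i$th entry $x$ is scanned, append in increasing order all $v$ for which $x$ was the only unscanned element of $N(v)$, and give them $p(v)=i$.

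Acyclicity ensures that every vertex is listed. The map $p$ is a parking function, and the list is $[n]$ sorted by $(p(v),v)$. Conversely, take any parking function and sort $[n]$ in this way. Choose any sets $N(v)$ whose last elements are in positions $p(v)$, with $N(v)=\emptyset$ if $p(v)=0$. This gives an acyclic digraph whose scan returns $p$. We call this bijection the *parking encoding*, and we call the last element of $N(v)$ the *parent* of $v$.

**Lemma 1.** *Let $0<w_0\le\dots\le w_{b-1}$, and let $\ell\ge1$ be an integer. Summing over parking functions of length $b$,*
$$(\ell+1)^{-2\lceil b/\ell\rceil}\Big(\frac{w_0}{w_{b-1}}\Big)^{\ell}\ \le\ \frac{\sum_p\prod_vw_{p(v)}}{b!\,e^b\prod_iw_i}\ \le\ 1 .$$

*Proof.* There are at most $b^b\le b!\,e^b$ terms, each at most $\prod_iw_i$.

For the lower bound, split $\{0,\dots,b-1\}$ into $\lceil b/\ell\rceil$ intervals of length at most $\ell$. Assign $s$ vertices to each interval of length $s$, and use a shifted parking function on them. This produces $b!\prod_s(s+1)^{s-1}/s!$ parking functions. By Stirling's bound, $(s+1)^{s-1}/s!\ge e^s(s+1)^{-2}$. Each of these functions has weight at least $\prod_iw_{\max(0,i-\ell)}\ge(w_0/w_{b-1})^\ell\prod_iw_i$. ∎

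Let $\alpha_b(q)$ be the coefficient of $x^b$ in $1/F_q(x)$, and put $\gamma(q)=1/((1-q)\rho(q))$. Since $1-q_m=(k/m)(1-\lambda_m)$, we have
$$\frac m{\rho(q_m)}=k(1-\lambda_m)\gamma(q_m),\qquad \prod_{m=2k+1}^n(1-\lambda_m)=\binom{n-k}{k}^{-1}\quad(n\ge 2k).\tag{1}$$

**Lemma 2.** *Write $\rho=\rho(q)$ and $\alpha_b=\alpha_b(q)$.*

*(a) We have $\rho\ge1$, $\alpha_{b-1}\le\rho\,\alpha_b$ and $\rho^{-b}\le\alpha_b\le e(b+1)^\rho\rho^{-b}$.*

*(b) The function $\gamma$ is nondecreasing and takes values in $[1,e]$. For every integer $\ell\ge1$,*
$$\log\gamma(q)\ge1-\frac{2\log(\ell+1)}\ell-\ell\log\frac1q .$$

*Proof.* (a) Hadamard's theorem gives $F_q(x)=\prod_i(1-x/x_i)$, where the zeros satisfy $x_i\ge\rho$ and $\sum_i1/x_i=1$. Hence $\rho\ge1$. The series $(1-x/\rho)/F_q(x)$ has nonnegative coefficients, so $\alpha_b\ge\alpha_{b-1}/\rho$ and $\alpha_b\ge\rho^{-b}$.

At $x=\rho b/(b+1)$, convexity gives $-\log(1-x/x_i)\le(\rho/x_i)\log(b+1)$. Therefore $\alpha_b\le x^{-b}/F_q(x)\le e\rho^{-b}(b+1)^\rho$.

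(b) Let $A_b$ be the total weight of acyclic digraphs on $[b]$, where each arc has weight $1/q-1$. Inclusion-exclusion over sets of sources gives
$$\sum_j(-1)^j\binom bjq^{-j(b-j)}A_{b-j}=0\qquad(b\ge1).$$
Thus $A_b=b!\,q^{-\binom b2}\alpha_b$. In the parking encoding, the choices of $N(v)$ with $p(v)=i\ge1$ have total weight $(1-q)q^{-i}$. Consequently
$$\frac{\alpha_b}{(1-q)^b}=\frac1{b!}\sum_p(1-q)^{-|p^{-1}(0)|}\,q^{\binom b2-\sum_vp(v)}.$$
By (a), the $b$th root of the left side tends to $\gamma(q)$. The exponent of $q$ on the right is nonnegative, so every term is nondecreasing in $q$.

Bijections $p$ contribute at least $1$ to the right side, and the whole right side is at most $(b+1/(1-q))^b/b!$. This proves $1\le\gamma\le e$. The last assertion follows from Lemma 1 with $w_i=q^{-i}$. ∎

### 2.2 A solvable model for one block

Fix $0<\lambda<1$. Consider pairs $(H,z)$, where $H$ is a graph on $[b]$ and each vertex has an integer *capacity* $z_v\ge0$. The pair is *admissible* if its vertices can be deleted one by one so that each $v$ has degree at most $z_v$ when it is deleted. Its weight is $\prod_v(1-\lambda)\lambda^{z_v}$. A vertex is *free* if $\deg_Hv\le z_v$.

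**Lemma 3.** *Let $q=(1+\lambda^2)/(1+\lambda)$. The admissible pairs have total weight*
$$T_b=b!\,(1+\lambda)^{\binom b2}\alpha_b(q).$$
*If one is drawn with probability proportional to its weight, the expected number of free vertices is at most $\rho(q)$. For each vertex $v$ and integer $d\ge1$,*
$$\mathbb P(z_v\ge2d)\le(2e\lambda b/d)^d+\lambda^d .$$

*Proof.* Fix a set $J$ of $j$ vertices. A pair in which all of $J$ is free is admissible exactly when its restriction to $[b]\setminus J$ is admissible. For $v\in J$, summing the weight over $z_v\ge\deg v$ gives $\lambda^{\deg v}$. Summing next over the edges that meet $J$, these pairs have total weight
$$(1+\lambda^2)^{\binom j2}(1+\lambda)^{j(b-j)}\,T_{b-j}.$$
Every admissible pair with $b\ge1$ has a free vertex. Inclusion-exclusion, divided by $b!(1+\lambda)^{\binom b2}$, therefore gives
$$\sum_j\frac{(-1)^jq^{\binom j2}}{j!}\cdot\frac{T_{b-j}}{(b-j)!\,(1+\lambda)^{\binom{b-j}2}}=0 .$$
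This proves the formula for $T_b$. Taking $j=1$ shows that the expected number of free vertices is $\alpha_{b-1}/\alpha_b\le\rho(q)$.

Now fix $d$ possible edges at $v$. Given an admissible pair containing them, choose a valid deletion order. Remove the $d$ edges, and for each one lower by $1$ the capacity of the endpoint that is deleted first. The new pair is admissible, and its weight is larger by the factor $\lambda^{-d}$. Each image has at most $2^d$ preimages.

The $d$ edges are thus all present with probability at most $(2\lambda)^d$. A union bound gives $\mathbb P(\deg v\ge d)\le(2e\lambda b/d)^d$. Lowering $z_v$ by $d$ shows in the same way that $\mathbb P(z_v\ge\deg v+d)\le\lambda^d$. ∎

### 2.3 Counting the support

*Proof of Theorem 1 for $k\le n^{3/5}$.* Every graph in $\mathcal G_{n,k}$ has an acyclic orientation with out-degrees at most $k$. In the parking encoding, the number of choices for $N(v)$ when $p(v)=i$ is $w_i$, where $w_0=1$ and
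$$w_i=\sum_{j=1}^k\binom{i-1}{j-1}\le \frac{ku_i}i\qquad(i\ge1).$$
Lemma 1 now gives, for all $k$ and $n$,
$$S_k(n)\le n\,(ek)^nD_k(n).\tag{2}$$

For a lower bound, put $s=2k+1$ and $b=n-s$. Let $p$ vanish on $[s]$, and let $p-s$ be a parking function on the other $b$ vertices. Require $|N(v)|=k$ for $v>s$. Add any well-ordered graph on $[s]$, and forget the orientation.

The resulting graphs are $k$-degenerate, and they are distinct. Indeed, two acyclic orientations of one graph with equal out-degrees coincide, because the arcs on which they differ would contain a directed cycle.

With $m=s+i$, the relevant weights are $w_i=\frac km\binom mk$, and $w_{b-1}/w_0\le n^k$. Also $\binom mk\ge(1-\lambda_m)u_m$, since $\binom m{k-z}\le\lambda_m^z\binom mk$. Lemma 1 and (1) yield
$$S_k(n)\ge D_k(n)\,(ek)^{b}\binom{n-1}{2k}^{-1}\binom{n-k}k^{-1}(\ell+1)^{-2\lceil b/\ell\rceil}n^{-k\ell}.$$
Take $\ell=\lceil\sqrt{n/k}\,\rceil$. Together with (2), this gives
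$$\log S_k(n)-\log D_k(n)=n\log(ek)+O(\sqrt{kn}\log n).$$
Finally, $\log(1/q_m)\le2k/m$. By (1) and Lemma 2(b) with the same $\ell$, the sum in the theorem is also $n\log(ek)+O(\sqrt{kn}\log n)$. ∎

*Proof of Theorem 1 for $k>n^{3/5}$.* Put $\eta=k^{-1/3}\log^2n$ and $m_0=2k+\lceil k^{2/3}\rceil$. We must prove the formula with error $O(n\eta)$. Call a vertex *light* if its degree is at most $k$.

**Step 1: the first $m_0$ vertices.** For $i\le2k$, symmetry and Hoeffding's inequality give
$$2^{-i}u_i\ge\max\big\{1/2,\ 1-e^{-(2k-i)^2/(4k)}\big\}.$$
Hence $S_k(m)\le2^{\binom m2}\le D_k(m)e^{O(\sqrt k)}$ for $m\le2k$. Deleting a light vertex shows that $S_k(m)\le m\,u_{m-1}S_k(m-1)$ for all $m$. Thus
$$\log S_k(m)=\log D_k(m)+O(k^{2/3}\log n)\qquad(m\le m_0).\tag{3}$$
By (1), each ratio $m/\rho(q_m)$ lies in $[1/2,ek]$. The terms with $m\le m_0$ in the theorem therefore total $O(k^{2/3}\log n)$. This settles the case $n\le m_0$, so assume $n>m_0$.

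We claim that at least half of the well-ordered graphs on $[m_0]$ have $O(k^{2/3})$ light vertices. In a uniform well-ordered graph, the sets $N_i=N(i+1)$ are independent. For $i\le2k$, the size $|N_i|$ is a $\mathrm{Bin}(i,1/2)$ variable conditioned on an event of probability at least $1/2$. So $\mathbb E(|N_i|-i/2)^2\le i/2$. For $i>2k$, we have $\mathbb E|N_i|\ge\mathbb E|N_{2k}|$, because $\binom ij/\binom{2k}j$ increases with $j$.

It follows that $\mathbb P(v\in N_i)=\mathbb E|N_i|/i$, for $v\le i$, is at least $1/2-i^{-1/2}$ when $i\le2k$ and at least $1/3$ when $2k<i<m_0$. For $v\le2k$, the degree
$$|N_{v-1}|+\sum_{i=v}^{m_0-1}\mathbf 1\{v\in N_i\}$$
thus has mean at least $k+k^{2/3}/3-O(\sqrt k)$ and variance $O(k)$. By Chebyshev's inequality, $v$ is light with probability $O(k^{-1/3})$. Only $\lceil k^{2/3}\rceil$ vertices exceed $2k$, so Markov's inequality proves the claim.

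**Step 2: the blocks.** Define $m_{j+1}=\min\{n,\ m_j+\lceil m_jk^{-2/3}\rceil\}$, stopping at $n$. Put $b_j=m_{j+1}-m_j$ and $\rho_j=\rho(q_{m_j})$. For a single block, write $m=m_j$, $b=b_j$ and $\lambda=\lambda_m$. Direct calculation gives
$$\lambda b\le4k^{1/3},\qquad\frac1{1-\lambda}\le2k^{1/3},\qquad0\le\lambda-\lambda_{m+i}\le\frac{\lambda^2b}k\quad(0\le i\le b).\tag{4}$$
In every block but the last, Lemma 2(b) gives
$$\rho_j\le\frac1{1-q_m}=\frac mk\Big(1+\frac k{m-2k}\Big)\le k^{-1/3}\Big(b+\frac{kb}{m-2k}\Big).$$
Since $b_j\le m_j-2k$, comparison with an integral shows that $\sum_jb_j/(m_j-2k)\le2\log n$. The last block has $\rho_j\le2nk^{-2/3}$. Hence
$$\sum_j\rho_j=O(nk^{-1/3}\log n).\tag{5}$$

By (4), $1-q_{m+i}$ varies by a factor $1+O(k^{-1/3})$ within a block. The function $(1+\lambda^2)/(1+\lambda)$ is convex, so the sequence $(q_m)$ has at most two monotone pieces. By Lemma 2(b), the total variation of $\log\gamma(q_m)$ is at most $2$. Since $\max_jb_j\le2nk^{-2/3}$, we obtain
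$$\sum_jb_j\log\rho_j=\sum_{m=m_0+1}^n\log\rho(q_m)+O(nk^{-1/3}).\tag{6}$$

**Step 3: counting one block.** An *extension* joins $b$ new labeled vertices to each other and to $m$ old vertices, in such a way that the new vertices can be deleted one by one while light. It is *good* if at most $4\rho_j$ new vertices are light. Let $E_j$ count extensions, and let $E_j^*$ count good ones.

Give a new vertex capacity $z$ if it has $k-z$ old neighbors. Then
$$E_j=\sum_{(H,z)\text{ admissible}}\ \prod_v\binom m{k-z_v},$$
and the light new vertices are exactly the free ones. Put $U_m=\binom mk/(1-\lambda_m)$. We have
$$\binom m{k-z}=U_m(1-\lambda)\lambda^z\kappa(z),\qquad\kappa(z)=\prod_{i=0}^{z-1}\frac{1-i/k}{1+(i+1)/(m-k)}.$$
Since $m-k\ge k$, it follows that $1-z^2/k\le\kappa(z)\le1$ for all $z\ge0$. In particular, $E_j\le U_m^bT_b$.

Apply Lemma 3 with $d=\lceil4k^{1/3}\log n\rceil$. By (4), $\mathbb P(z_v\ge2d)\le2n^{-2}$. By Markov's inequality, there are more than $4\rho_j$ free vertices with probability at most $1/4$. So at least half of the weight $T_b$ comes from pairs with at most $4\rho_j$ free vertices and all capacities below $2d$. Hence
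$$E_j^*\ge\tfrac12(1-4d^2/k)^b\,U_m^bT_b,\qquad\text{where }d^2/k=O(\eta).$$

Summing the formula for $\binom m{k-z}$ over $z$ gives $u_m=U_m(1+O(k^{-1/3}))$, and this holds for every $m\ge m_0$. We also have $\binom{m+i}k=\binom mk\prod_{s=1}^i(1+\lambda_{m+s})$. Thus (4) implies
$$u_{m+i}=U_m(1+\lambda)^i\big(1+O(k^{-1/3})\big)\qquad(0\le i\le b).$$
By Lemmas 2(a) and 3, both $E_j/b!$ and $E_j^*/b!$ equal
$$e^{O(b\eta+\rho_j\log n)}\,\rho_j^{-b}\prod_{i=0}^{b-1}u_{m+i}.$$
Multiplying over the blocks and using (5) and (6), both $\prod_jE_j/b_j!$ and $\prod_jE_j^*/b_j!$ equal
$$e^{O(n\eta)}\prod_{m=m_0+1}^n\frac{u_{m-1}}{\rho(q_m)}.\tag{7}$$

**Step 4: assembling the blocks.** Choose sets $V_0\subset V_1\subset\dots\subseteq[n]$ with $|V_j|=m_j$, in $n!/(m_0!\prod_jb_j!)$ ways. Choose a $k$-degenerate graph on $V_0$ and an extension from each $V_j$ to $V_{j+1}$. The result is $k$-degenerate, and every $k$-degenerate graph arises in this way. Equations (3) and (7) give the upper bound.

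For the lower bound, use only good extensions and only the graphs on $V_0$ from the claim in Step 1. The number of these constructions still has the required size, by (7). It remains to show that each graph $g$ arises at most $e^{O(n\eta)}$ times.

The *level* of a vertex is the least $j$ for which it lies in $V_j$. Mark a vertex of level $j$ if it is light in $g[V_j]$. By (5), there are at most $R=O(nk^{-1/3}\log n)$ marked vertices. The marked vertices and their levels can therefore be recorded in at most $(n^2+1)^R=e^{O(n\eta)}$ ways.

This record and $g$ determine each $V_j$. To find it, repeatedly delete light vertices other than the marked vertices of level at most $j$. An unmarked vertex of $V_j$ has more than $k$ neighbors in $V_j$, so no vertex of $V_j$ is ever deleted. On the other hand, $g$ has a construction order that begins with $V_j$. While vertices outside $V_j$ remain, the last of them in this order can be deleted. The process thus stops exactly at $V_j$, and the sets $V_j$ together with $g$ determine the construction. ∎

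## 3 Stability and non-degeneracy of DERGMs

### 3.1 Stability of sufficient statistics

The largest numbers of edges and triangles in $\mathcal G_{n,k}$ are
$$e_{\max}=\sum_{i=0}^{n-1}\min(i,k),\qquad\triangle_{\max}=\sum_{i=0}^{n-1}\binom{\min(i,k)}2$$
(KPB, Proposition 1). Both are attained by *$k$-trees*, in which the earlier neighbors of the $(i+1)$th vertex form a clique of size $\min(i,k)$.

The following elementary proposition shows how much stability alone can give. The exponent $1/2$ in the third theorem of KPB may be replaced by any constant below $1$, and no further for general statistics.

**Proposition 1.** *Let $k=k(n)$ be arbitrary, and write $S=S_k(n)$.*

*(a) The edge-triangle statistic is stable if and only if $k=o(\log n)$.*

*(b) Suppose $\max_g|\theta^Tt(g)|=o(\log S)$, as holds for stable $t$ and fixed $\theta$. If $A\subseteq\mathcal G_{n,k}$ has $|A|\le S^{1-\delta}$ for a fixed $\delta>0$, then $\mathbb P_\theta(A)\le S^{-\delta+o(1)}$.*

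*(c) If $|A|=S^{1-o(1)}$, then some stable DERGM has $A$ as its set of modes and satisfies $\mathbb P_\theta(A)\to1$.*

*Proof.* (a) For $m\le n$ we have $u_m\le(en/k)^k$. For $m\ge n/2$ we have $u_m\ge\max\{2^{k/2},(n/2k)^k\}$. Together with (2), this gives $\log S=\Theta(kn\log(en/k))$. Since $e_{\max}+\triangle_{\max}=\Theta(k^2n)$, stability is equivalent to $k=o(\log(en/k))$, and hence to $k=o(\log n)$.

(b) Every graph has probability $S^{-1+o(1)}$, uniformly.

(c) Take $\theta=1$ and $t=\big(\log(S/|A|)+\sqrt{\log S}\big)\mathbf 1_A$. ∎

### 3.2 Non-degeneracy of the edge-triangle DERGM

From now on, $t=(e(g),\triangle(g))$ and $r=n-k$. For this model, the assumption on modes can be dropped. When the triangle parameter is positive, stability can be dropped as well.

**Theorem 2 (Non-degeneracy with no assumption on modes).** *Fix $\theta=(\theta_1,\theta_2)$.*

*(a) Let $\theta_2>0$ and $2\le k=k(n)\le n-1$. For every fixed $0<\epsilon<1$,*
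$$\mathbb P_\theta(M_\epsilon)\le n^{-(n-k)/3+O(1)}.$$
*If $n-k$ is bounded, then $\mathbb P_\theta(M_\epsilon)\to1$ for some $\epsilon<1$. The model is non-degenerate if and only if $n-k\to\infty$.*

*(b) For fixed $k\ge2$, the model is non-degenerate if and only if $\theta\ne0$.*

The proof uses the following notation. Let $f(j)=\theta_1j+\theta_2\binom j2$. Given a construction order, let $\mu(v)$ be the number of nonadjacent pairs in $N(v)$. Then
$$\theta^Tt(g)=\sum_v\big(f(|N(v)|)-\theta_2\,\mu(v)\big).\tag{8}$$
Write $W_0=\theta_1e_{\max}+\theta_2\triangle_{\max}$ for the value of (8) on a $k$-tree.

Let $1\le a\le k$. Start with a clique on $[k]$, and join each later vertex to the first $k-a$ vertices and to any $a$ other earlier vertices. This gives $\prod_{i=1}^r\binom{a+i-1}a\ge(r/(ea))^{ar}$ graphs. In each of them, the last $r$ vertices have $\mu(v)\le\binom a2$. Thus, whenever $\theta_2\ge0$,
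$$\log c_k(\theta)\ge W_0+r\Big(a\log\frac r{ea}-\theta_2\binom a2\Big).\tag{9}$$

*Proof of Theorem 2(a).* Let $W=\max_g\theta^Tt(g)$ and $W_+=\sum_{i=0}^{n-1}\max\{0,f(\min(i,k))\}$. Since $f$ is convex and $f(0)=0$, each term $f(|N(v)|)$ in (8) is at most the corresponding term of $W_+$. Hence $W\le W_+$.

Only finitely many integers $j\ge0$ have $f(j)<0$. If $f(k)\ge0$, then $W_+=W_0+O(1)$. If $f(k)<0$, then $W_+=0$, which the empty graph attains. In either case,
$$W_+\le W+O(1),\qquad W_+\le W_0+O(r).$$
By (8), every construction order of every $g\in M_\epsilon$ therefore satisfies $\sum_v\mu(v)=O(1)$. Moreover, $f(k)-\max_{j<k}f(j)\to\infty$ as $k\to\infty$. So there is a constant $k_0$ such that, if $k\ge k_0$, each of the last $r$ vertices has $|N(v)|=k$.

We claim that
$$|M_\epsilon|\le\min\{n^n,n^{2r}\}\,k^r\,e^{O(r)}\,n^{O(1)}.\tag{10}$$
Suppose first that $k<k_0$. The parking encoding specifies a construction order and all parents in at most $n^n$ ways. The $O(1)$ vertices with $\mu(v)>0$ and their sets $N(v)$ can be chosen in $n^{O(1)}$ ways. Any other vertex with parent $x$ has $N(v)\subseteq\{x\}\cup N(x)$, which leaves at most $2^k$ choices. This proves (10) in this case.

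Now let $k\ge k_0$, and fix the order and the parents of the last $r$ vertices. The first $k$ vertices form the set $N(v)$ of the next vertex. They therefore miss only $O(1)$ edges, and there are $n^{O(1)}$ choices for the graph on them.

Consider a later vertex $v$ with parent $x$. The set $N(v)$ has $d\le\mu(v)$ elements outside $\{x\}\cup N(x)$, and it omits at most $d+1$ elements of $N(x)$. When $d=0$, there are at most $k+1$ choices. The vertices with $d>0$ contribute $n^{O(1)}$ choices altogether.

The order and parents can again be specified in $n^n$ ways. They can also be specified in $n^{2r}$ ways, since the first $k$ vertices may be put in increasing order. This proves (10).

We now use $\mathbb P_\theta(M_\epsilon)\le|M_\epsilon|\,e^{W_0+O(r)}/c_k(\theta)$. If $k\le\sqrt n$, then (9) with $a=2$ gives $c_k(\theta)\ge e^{W_0-O(n)}n^{2n}$. Hence $\mathbb P_\theta(M_\epsilon)\le(k/n)^ne^{O(n)}$, which suffices.

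If $k>\sqrt n$, we may assume $r\ge8$. Take a $k$-tree on $k+8$ vertices, which misses exactly $28$ edges. Join each remaining vertex to any $k$ of its vertices. By (8),
$$c_k(\theta)\ge e^{W_0-28\theta_2r}\binom{k+8}8^{r-8}\ge e^{W_0-O(r)}\,n^{4r-32}.$$
With (10), this gives $\mathbb P_\theta(M_\epsilon)\le n^{-r+O(1)}e^{O(r)}$, which also suffices.

Finally, suppose that $r$ is bounded, possibly only along a subsequence. Every graph in $\mathcal G_{n,k}$ has $\nu\ge\nu_0=\binom r2$ non-edges. Its number $Y$ of triples that are not triangles satisfies
$$\max\Big\{\nu(n-2)-\binom\nu2,\ \frac{\nu(n-2)}3\Big\}\le Y\le\nu(n-2).$$
A graph with $\nu>\nu_0$ thus has weight at most $e^{W_0-\Omega(\nu n)}$, and at most $n^{2\nu}$ graphs have $\nu$ non-edges. So the graphs with $\nu=\nu_0$ include all modes and have total probability tending to $1$. Among them, $\theta^Tt$ varies by at most $\theta_2\binom{\nu_0}2=O(1)$. They all belong to $M_\epsilon$ for a suitable fixed $\epsilon<1$. ∎

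*Proof of Theorem 2(b).* At $\theta=0$, every graph is a mode. Part (a) covers $\theta_2>0$. If $\theta_1<0$ and $\theta_2\le0$, then all $\epsilon$-modes have $O(1)$ edges, and Proposition 1(b) applies. Two cases remain:

- **Case I:** $\theta_2=0<\theta_1$. Put $X=e_{\max}-e(g)$.
- **Case II:** $\theta_2<0\le\theta_1$. Put $X=\triangle(g)$.

In both cases, $X$ is bounded on $M_\epsilon$. In Case II, this follows by comparison with $K_{k,n-k}$, which is triangle-free and has $e_{\max}-O(1)$ edges.

There are at most $n^{n/2}e^{O(n)}$ graphs with fewer than $n/2$ edges, so their total probability tends to $0$ by Proposition 1(b). It now suffices to prove that, for each fixed $s$,
$$\mathbb P_\theta\big(X=s,\ e(g)\ge n/2\big)=O\big(\mathbb P_\theta(X>s)\big).\tag{11}$$
Indeed, induction on $s$ then shows that $\liminf_n\mathbb P_\theta(X>s)>0$ for every $s$.

We use a switching argument. Take $g$ in the event on the left of (11), and fix a construction order for it. Call a vertex *small* if its degree is at most $40k$. All but at most $n/20$ vertices are small. Perform the following operations.

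1. Choose a small vertex $v$ in the later half of the order. In Case I, require $|N(v)|=k$. In Case II, require that $v$ lie in no triangle. There are at least $n/3$ choices. Let $j$ be the number of later neighbors of $v$.
2. Delete the edges at $v$. Join each of its $j$ former later neighbors to a small non-neighbor in the earlier half. There are at least $(n/3)^j$ choices.
3. Move $v$ to the end. In Case I, join it to any $k-1$ vertices. In Case II, join it to any $k$ vertices that span at least one edge. There are $\Omega(n^{k-1})$ choices.

The resulting graph $g'$ is $k$-degenerate and has $X(g')>s$. Only $O(1)$ edges change, each with an endpoint of bounded degree. Both statistics therefore change by $O(1)$, and $\mathbb P_\theta(g)=O(\mathbb P_\theta(g'))$. Give this switching weight $n^{-j}$. The switchings from $g$ have total weight $\Omega(n^k)$.

Given $g'$, there are only $O(1)$ candidates for $v$. In Case II, $v$ lies in one of $O(1)$ triangles. In Case I, $v$ has degree below $k$. There are at most $s+1$ such vertices, since deleting $s+2$ of them would show that $X(g')\ge s+2$, whereas $X(g')=s+1$.

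The old set $N(v)$ has $O(n^k)$ possibilities. The oriented edges added in the second operation have $O(n^j)$ possibilities, where $j\le40k$. These data determine $g$ and the switching. The switchings into $g'$ thus have total weight $O(n^k)$, and double counting proves (11). ∎

## 4 The effect of $k$ and $\theta$ on model behavior

A model can avoid its modes and still occupy only a tiny part of its support. Following Rinaldo et al. (2009), we measure this by Shannon entropy. We first compute the normalizing constant, allowing $\theta$ to depend on $n$. Define
$$\Psi(L)=\max_{a\in\{1,\dots,k\}}\Big\{aL-\theta_2\binom a2\Big\}.$$

**Theorem 3 (Normalizing constant of the edge-triangle DERGM).** *Let $k=n^{o(1)}$. Uniformly for $-\log n\le\theta_1\le\sqrt n$ and $0\le\theta_2\le\sqrt n$,*
$$\log c_k(\theta)=\theta_1e_{\max}+\theta_2\triangle_{\max}+(1+o(1))\,n\,\Psi(\log n).$$

To this accuracy, the construction behind (9), with $k-a$ vertices adjacent to all others, is optimal.

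*Proof.* Use the parking encoding, and choose the sets $N(v)$ in list order. The contribution of $v$ to (8) is then known as soon as $N=N(v)$ is chosen.

Suppose that $v$ has parent $x$. Let $y\in N$ maximize $h=|N\cap N(y)|$, and put $a=|N|-h\ge1$. Every element of $N$ has at most $h$ earlier neighbors in $N$. So $N$ spans at most $\binom h2+ah$ edges, and $\mu(v)\ge\binom a2$.

The set $N$ consists of $h$ elements of $N(y)$ and $a$ other vertices, which include $x$ and $y$. Given $x$, $a$ and $h$, the number of possibilities is at most
$$a\binom n{a-1}\binom kh\le2n^{a-1}k^{k-h}.$$
Summing over all maps $p:[n]\to\{0,\dots,n-1\}$ gives
$$c_k(\theta)\le\Big(1+2\sum_{a\ge1,\ h\ge0,\ a+h\le k}e^{\varphi(a,h)}\Big)^n,$$
where
$$\varphi(a,h)=a\log n+(k-h)\log k+f(a+h)-\theta_2\binom a2 .$$
The function $\varphi$ is convex in $h$, so it is largest at $h=0$ or $h=k-a$. Since $\theta_1\ge-\log n$,
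$$0\le\varphi(a,0)=k\log k+a(\log n+\theta_1)\le\varphi(k,0).$$
The overall maximum is thus attained with $a+h=k$, and it equals $f(k)+\Psi(\log(nk))$. Also $nf(k)-W_0=O(k^3\sqrt n)=o(n)$. Together with (9), this gives
$$r\,\Psi\Big(\log\frac r{ek}\Big)\le\log c_k(\theta)-W_0\le n\Psi(\log(nk))+n\log(3k^2)+o(n).$$

A maximizer $a$ for $\Psi(L)$ satisfies $(a-1)\theta_2\le L$, so $\Psi(L)\ge aL/2$. For $0<L'\le L$, it follows that
$$\Psi(L)\ge\Psi(L')\ge\big(1-2(L-L')/L\big)\Psi(L).$$
Both arguments of $\Psi$ in our bounds are $(1+o(1))\log n$. Since $r\sim n$ and $\Psi(\log n)\ge\log n$, the theorem follows. ∎

**Corollary 1 (Phase transitions).** *Fix $\theta_1$, and let $\mathcal H$ be the entropy of $\mathbb P_\theta$. Limits of $\triangle$ below are in probability.*

*(a) Fix $k\ge2$ and $\beta>0$ with $\beta\notin\{1,\frac12,\dots,\frac1{k-1}\}$. Let $\theta_2=\beta\log n$ and $a=\min\{k,\lceil1/\beta\rceil\}$. Then*
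$$\frac\triangle n\to\binom k2-\binom a2,\qquad\frac{\mathcal H}{\log S_k(n)}\to\frac ak .$$

*(b) Fix $\theta_2>0$, let $\theta_2k/\log n\to\tau\in(0,\infty)$, and put $x=\min\{1,1/\tau\}$. Then*
$$\frac\triangle{\triangle_{\max}}\to1-x^2,\qquad\frac{\mathcal H}{\log S_k(n)}\to x .$$

*Proof.* Put $B=kn\log n$, so that $\log S_k(n)\sim B$ by Theorem 3 at $\theta=0$. Define
$$G(s)=\log c_k(\theta_1,s\theta_2)-\theta_1e_{\max}-s\theta_2\triangle_{\max}.$$
For $s$ near $1$, Theorem 3 gives $G(s)/B\to\psi(s)$. In (a), $\psi(s)=\big(a-s\beta\binom a2\big)/k$. In (b), $\psi(s)=\max_{0\le y\le1}(y-s\tau y^2/2)$. Both functions are differentiable at $1$, with derivatives $-\beta\binom a2/k$ and $-\tau x^2/2$.

Let $Z=\theta_2(\triangle_{\max}-\triangle)$. Then $\log\mathbb E_\theta e^{(1-s)Z}=G(s)-G(1)$. Chernoff's bound gives $Z/B\to-\psi'(1)$ in probability. The convergence also holds in mean, because $Z/B$ is bounded. Finally, $\mathcal H=G(1)+\mathbb E_\theta Z+O(kn)$, so $\mathcal H/B\to\psi(1)-\psi'(1)$. Substituting the two formulas for $\psi$ completes the proof. ∎

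## 5 Discussion

The results separate three requirements on the degeneracy parameter $k\ge2$ when $\theta$ is fixed and $\theta_2>0$. Stability holds exactly when $k=o(\log n)$. The model begins to lose a positive fraction of its entropy when $k$ passes $(\log n)/\theta_2$. Concentration on the $\epsilon$-modes occurs only when $n-k$ is bounded. Non-degeneracy in the sense of Definition 2 is thus a weak requirement, and the entropy threshold is the more informative guide to choosing $k$.

Several questions remain. Theorem 1 leaves a subexponential factor undetermined, and we do not expect the exponent $4/5$ to be optimal. Theorem 2 treats $\theta_2\le0$ only for fixed $k$. It would also be useful to know the triangle count at the $k-1$ critical values in Corollary 1(a).
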